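\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Universal Approximation\\ by Variable-Input Deep Operator Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

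\begin{document}
\maketitle

\begin{abstract}
The Variable-Input Deep Operator Network (VIDON) of Prasthofer, De Ryck and Mishra approximates an operator from point values of its input, taken at any number of random sensors. Its universal approximation theorem bounds the error by a tail of the covariance eigenvalues and a Sobolev rate. The existing proof rests on the error theory of DeepONets and on a representation theorem for continuous functions of sets. We give a short proof that needs neither: the normal equations of least squares consist of averages over the sensors, and a VIDON head computes such averages. Apart from textbook facts, the only result we quote is the density of shallow networks in $L^2$. The networks are chosen before the sensors are drawn. We also specify how the implied constant depends on the sensors and show that this dependence is unavoidable.
\end{abstract}

\section{Introduction}

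Many problems in scientific computing ask for a map between function spaces, such as the map from the coefficient of a PDE to its solution. In \emph{operator learning}, this map is approximated by a neural architecture that sees finitely many values of the input function. For DeepONets \cite{ChenChen,deeponets}, the points at which these values are taken, called \emph{sensors}, are fixed once and for all.

Prasthofer, De Ryck and Mishra \cite{vidon} removed this restriction with the \emph{Variable-Input Deep Operator Network} (VIDON), whose input is an unordered set of location--value pairs. Their main result \cite[Theorem 3.1]{vidon} concerns an $\alpha$-H\"older operator with values in $H^s$ and inputs drawn from a measure with covariance eigenvalues $\lambda_j$. It provides a single VIDON with $p$ branch and trunk nets whose error with $m\le M$ uniformly random sensors is of order
\[
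\Big(\sum\nolimits_{j>m/(C\log m)}\lambda_j\Big)^{\alpha/2}+p^{-s/d}.
\]

The proof in \cite{vidon} has several layers. It imports an error decomposition, an encoding estimate for random sensors and a reconstruction estimate from the DeepONet theory of \cite{LMK}. It then argues that the decoder is a continuous function on sets of varying size, so that the sum-decomposition theorem of \cite{wagstaff,zaheer} applies. Finally, it builds the trunk nets from quantitative results on tanh networks \cite{tanh}.

The aim of this paper is to replace these layers by one observation. A least-squares fit depends on the data only through the Gram matrix and the right-hand side of its normal equations, and \emph{both are already averages over the sensors}. The Gram matrix even indicates how many modes can be fitted stably, so the number of sensors need not be known. There is thus no sum-decomposition to be found. Moreover, the error is measured in $L^2$, where networks approximate all square-integrable functions, so no continuity of the decoder is needed either. We recall the architecture in Section \ref{sec:2} and state the theorem in Section \ref{sec:3}. The complete proof, including the estimate for random sensors, is in the supplementary material ({\bf SM}).

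\section{Variable-Input Deep Operator Networks}\label{sec:2}

\paragraph{Setting.} Let $D,U\subset\R^d$ be compact sets of positive measure. We normalize Lebesgue measure on $D$ to have mass one, which only affects constants, and write $\norm{\cdot}$ for the norm of $L^2(D;\R^{d_v})$. Let $\mu$ be a Borel probability measure on this space with finite second moment, concentrated on a Borel set $\cX$. For $s>0$ and $0<\alpha\le1$ we consider an operator $\cG:\cX\to H^s(U)=H^s(U;\R^{d_u})$ with
\begin{equation}\label{eq:holder}
\norm{\cG(u)-\cG(v)}_{H^s(U)}\le L\norm{u-v}^\alpha,\qquad u,v\in\cX.
\end{equation}
Errors are measured by $\norm{F}_{L^2(\mu)}^2=\int\norm{F(u)}_{L^2(U)}^2\,d\mu(u)$. Let $\bar u$ be the mean of $\mu$. The covariance operator has a \emph{bounded eigenbasis} if
\begin{equation}\label{eq:cov}
\int (u-\bar u)\otimes(u-\bar u)\,d\mu(u)=\sum_{k\in\N}\lambda_k\,\phi_k\otimes\phi_k,\qquad \sup_{k,x}|\phi_k(x)|\le B,
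\end{equation}
with orthonormal $\phi_k$. Necessarily $B\ge1$. Everything below applies equally to the uncentered covariance operator, on putting $\bar u=0$.

\paragraph{Input encoding.} The sensors $x_1,x_2,\dots$ are independent and uniformly distributed on $D$, and $\Prob$ and $\E$ refer to their law. The \emph{random encoder} is
\[
\cE_m(u)=\{z_1,\dots,z_m\},\qquad z_j=(x_j,u(x_j)).
\]
A VIDON first maps $z_j$ to $\psi_j=\Psi_c(x_j)+\Psi_v(u(x_j))\in\R^{d_{enc}}$, where $\Psi_c$ and $\Psi_v$ are multilayer perceptrons (MLPs). As in the proofs of \cite{vidon}, the activation function is $\tanh$.

\paragraph{Heads and output.} Each of $H$ heads has a scalar MLP $\tilde\omega^{(\ell)}$ and an $\R^p$-valued MLP $\tilde\nu^{(\ell)}$, and returns
\begin{equation}\label{eq:head}
\nu^{(\ell)}=\sum_{j=1}^m\frac{\exp(\tilde\omega^{(\ell)}(\psi_j)/\sqrt{d_{enc}})}{\sum_{i=1}^m\exp(\tilde\omega^{(\ell)}(\psi_i)/\sqrt{d_{enc}})}\;\tilde\nu^{(\ell)}(\psi_j).
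\end{equation}
With a further MLP $\Phi:\R^{Hp}\to\R^p$ and MLPs $\tau_0,\dots,\tau_p:\R^d\to\R^{d_u}$, a VIDON with $p$ branch and trunk nets is the map
\begin{equation}\label{eq:vidon}
\cN(\cE_m(u))=\tau_0+\sum_{k=1}^p\Phi_k\big(\nu^{(1)},\dots,\nu^{(H)}\big)\,\tau_k .
\end{equation}
We only use $\tilde\omega^{(\ell)}=0$, for which \eqref{eq:head} is an arithmetic mean.

\paragraph{Related work.} The architecture and the error bound are due to \cite{vidon}. Decoding random sensor values by least squares in the covariance eigenbasis, and truncating the output in a Fourier basis, both go back in this context to Lanthaler, Mishra and Karniadakis \cite{LMK}. Our treatment of the least-squares error follows Cohen, Davenport and Leviatan \cite{CDL}; control of this error through the tail of an eigenexpansion at the sample points also appears in Krieg and Ullrich \cite{KU}. Lemma \ref{lem:gram} is a case of the matrix Chernoff bound \cite{AW,tropp}. We prove it by the trace method of Ahlswede and Winter \cite{AW}, with the Golden--Thompson inequality replaced by the standard elementary bound on the Duhamel two-point function (see e.g.\ \cite{DLS}).

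Least squares is used as an explicit encoding step for variable sensors in \cite{rino,b2b}, and set-based networks were observed to learn least-squares regression in \cite{deeposets}. Networks with mean pooling are known to be universal for continuous functions of probability measures \cite{debie,pevny}. Lemma \ref{lem:emulation} is an $L^2$ version of the easy step in such results, where the features to be averaged are already given. Among later set-based operator networks, SetONet \cite{setonet} has a universality theorem for fixed sensors, without rates. Our contribution is the route to the theorem: the heads compute the normal equations, and a single discontinuous map, which reads its truncation level off the Gram matrix, serves every number of sensors.

\section{Rigorous analysis of Variable-Input Deep Operator Networks}\label{sec:3}

\paragraph{Universal approximation theorem.} The following is \cite[Theorem 3.1]{vidon}. That statement leaves the constant in $\lesssim$ unspecified, and items (a) and (b) describe it. For $m=1$, where $m/\log m$ is undefined, the sum in \eqref{eq:main} runs over all $j$.

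\begin{theorem}\label{thm:main}
Assume \eqref{eq:holder} and \eqref{eq:cov}, and let $C=12B^2$. For all $M,p\in\N$ there is a VIDON $\cN_{M,p}$ with $p$ branch and trunk nets, not depending on the sensors, such that with probability $1$, for every $m\le M$,
\begin{equation}\label{eq:main}
\norm{\cG-\cN_{M,p}\circ\cE_m}_{L^2(\mu)}\lesssim\Big(\sum\nolimits_{j>m/(C\log m)}\lambda_j\Big)^{\alpha/2}+p^{-s/d}.
\end{equation}
\begin{enumerate}
\item[(a)] For $m\ge m_0$ the implied constant is deterministic and depends only on $\cG$ and $\mu$. Here $m_0$ is a random index, the same for all $M$ and $p$, with $\Prob(m_0>k)\le 2/(k-1)$ for $k\ge2$.
\item[(b)] On the whole range $1\le m\le M$ the implied constant is a finite random variable that depends on neither $m$ nor $M$. If infinitely many $\lambda_j$ are nonzero, it does not depend on $p$ either.
\end{enumerate}
\end{theorem}

The proof ({\bf SM} \ref{app:main}) runs as follows. We fit the data by as many eigenfunctions as possible, subject to the empirical Gram matrix being at least $\frac14I$. If $n$ eigenfunctions are used, the mean square error of the fit is at most $(1+4B^2)\sum_{j>n}\lambda_j$. We apply $\cG$ at a nearby point of $\cX$ and keep $p$ Fourier modes. The result is a Borel function of averages over the sensors, so a VIDON approximates it arbitrarily well ({\bf SM} Lemma \ref{lem:emulation}). Finally, $n\ge\lfloor m/(C\log m)\rfloor$ except with probability at most $m^{-2}$ ({\bf SM} Lemma \ref{lem:gram}).

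\paragraph{Dependence on the sensors.} Random sensors may miss the region where the input varies. The next result, proved in {\bf SM} \ref{app:lower}, shows that the qualifications in (a) and (b) are therefore needed for any architecture.

\begin{proposition}\label{prop:lower}
Let $D=U=[0,1]$ and let $1=\lambda_1\ge\lambda_2\ge\dots\ge0$ with $\sum_j\sqrt{\lambda_j}<\infty$. There are a measure $\mu$ on continuous functions, satisfying \eqref{eq:cov} with $B=2$, and a bounded linear operator $\cG$ with the following property. For each $m$, on an event of probability $2^{-m}$, every map $\cN$ satisfies $\norm{\cG-\cN\circ\cE_m}_{L^2(\mu)}\ge1$.
\end{proposition}

For any $C$, the right-hand side of \eqref{eq:main} tends to zero as $m,p\to\infty$. Hence $m_0$ in (a) cannot be deterministic. If only finitely many $\lambda_j$ are nonzero, the right-hand side equals $p^{-s/d}$ for a large fixed $m$. Letting $p\to\infty$ shows that the last assertion of (b) then fails.

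\section{Discussion}

We have derived the universal approximation theorem for VIDON, with its rates, from least squares and the $L^2$ density of shallow networks. The construction respects the softmax normalization of the heads, covers vector-valued inputs and outputs, and only evaluates $\cG$ on $\cX$. It also shows that constant weights in the heads suffice for these rates. Like the original theorem, it does not bound the size of the MLPs. The size estimates of \cite{vidon} for particular PDEs are separate results, which we have not considered.

\appendix

\section{Notation and preliminaries}

\subsection{Point values and the covariance expansion}

We fix Borel representatives of $\bar u$ and the $\phi_k$, and a jointly Borel version of $(u,x)\mapsto u(x)$. For instance, take the limit of the means of $u$ over $\{y\in D:|y-x|<1/i\}$ as $i\to\infty$ where it exists, and $0$ elsewhere. The $z_j$ are then identically distributed under $\Prob\otimes\mu$, and almost surely distinct.

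Put $\xi_k=\langle u-\bar u,\phi_k\rangle$, $r_n=u-\bar u-\sum_{k\le n}\xi_k\phi_k$ and $\Lambda_n=\sum_{k>n}\lambda_k$. By \eqref{eq:cov}, $\int\xi_k\xi_l\,d\mu=\lambda_k\delta_{kl}$ and $r_n=\sum_{k>n}\xi_k\phi_k$ in $L^2(\mu\otimes dx)$. Hence, for all $n\ge0$ and all $x$ outside a single null set,
\begin{equation}\label{eq:tail}
\int\norm{r_n}^2d\mu=\Lambda_n,\qquad \int|r_n(x)|^2\,d\mu=\sum_{k>n}\lambda_k|\phi_k(x)|^2\le B^2\Lambda_n .
\end{equation}
With probability $1$, no sensor lies in this null set.

\subsection{Sobolev spaces and Fourier series}

The space $H^s(U)$ consists of the restrictions of functions in $H^s(\R^d;\R^{d_u})$, with the quotient norm. On Lipschitz domains this agrees with the other usual definitions. Place $U$ in the interior of a cube and order the real Fourier basis of the cube by increasing frequency. Let $W_p$ be the span of the first $p$ basis functions, restricted to $U$, and let $P_p$ be the orthogonal projection of $L^2(U)$ onto $W_p$. By means of a smooth cutoff, each $w\in H^s(U)$ has a periodic extension of comparable $H^s$ norm. The frequency $\kappa$ of the $j$-th basis function satisfies $1+|\kappa|\gtrsim j^{1/d}$, so Parseval's identity gives
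\begin{equation}\label{eq:fourier}
\norm{w-P_pw}_{L^2(U)}\le c\,p^{-s/d}\norm{w}_{H^s(U)},\qquad c=c(U,s,d_u).
\end{equation}

\subsection{Auxiliary results}

We use Hornik's theorem \cite[Theorem 1]{hornik}: \emph{for every finite Borel measure $\rho$ on $\R^a$, tanh networks with one hidden layer are dense in $L^2(\rho;\R^b)$.} These networks are smooth, bounded and Lipschitz. For a function $f$ on $\R^{d+d_v}$ we write $\bar f_m=\frac1m\sum_{j\le m}f(z_j)$, and $\norm{\cdot}_*$ denotes the norm in $L^2(\Prob\otimes\mu)$.

\begin{lemma}\label{lem:emulation}
Let $f:\R^{d+d_v}\to\R^q$ and $h:\R^q\to W_p$ be Borel maps such that $\norm{f(z_1)}_*$ and $\norm{h(\bar f_m)}_*$, $m\le M$, are finite. For every $\varepsilon>0$ there is a VIDON $\cN$ with $p$ branch and trunk nets such that $\norm{h(\bar f_m)-\cN\circ\cE_m}_*\le3\varepsilon$ for all $m\le M$.
\end{lemma}

\begin{proof}
Write $h=\sum_{k\le p}h_ke_k$ in an orthonormal basis of $W_p$, padded with zero terms if necessary. Apply Hornik's theorem to the sum of the laws of $\bar f_1,\dots,\bar f_M$, then to the law of $z_1$, and then to Lebesgue measure on $U$. This gives, in turn, networks $\Phi$, $g$ and $\tau_k$ with
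\[
\max_{m\le M}\norm{(h_k(\bar f_m))_k-\Phi(\bar f_m)}_*\le\varepsilon,\qquad
\Lip(\Phi)\norm{f(z_1)-g(z_1)}_*\le\varepsilon,
\]
\[
\sup|\Phi|\,\sum\nolimits_{k\le p}\norm{e_k-\tau_k}_{L^2(U)}\le\varepsilon .
\]
Since $\norm{\bar f_m-\bar g_m}_*\le\norm{f(z_1)-g(z_1)}_*$, the function $\sum_k\Phi_k(\bar g_m)\tau_k$ is within $3\varepsilon$ of $h(\bar f_m)$. It has the form \eqref{eq:vidon}: take $\Psi_c(x)=(x,0)$, $\Psi_v(v)=(0,v)$, $\tilde\omega^{(\ell)}=0$ and $\tau_0=0$, and distribute the components of $g$ over the value networks $\tilde\nu^{(\ell)}$ of $H=\lceil q/p\rceil$ heads.
\end{proof}

Let $\langle v,w\rangle_m=\frac1m\sum_{j\le m}v(x_j)\cdot w(x_j)$, with seminorm $\norm{\cdot}_m$, and let $A_{m,n}=(\langle\phi_k,\phi_l\rangle_m)_{k,l\le n}$ be the empirical Gram matrix. We write $\preceq$ for the positive semidefinite order.

\begin{lemma}\label{lem:gram}
For all $m,n\in\N$ we have $\Prob\big(A_{m,n}\not\succeq\frac14I\big)\le n\exp\big(-m/(4B^2n)\big)$.
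\end{lemma}

\begin{proof}
Let $S$ and $Y$ be symmetric matrices with $0\preceq Y\preceq I$. Put $T=e^{-S-tY}$ and $\gamma(t)=\tr(YT)=-\frac{d}{dt}\tr T$. Duhamel's formula reads $T'=-\int_0^1T^\theta YT^{1-\theta}d\theta$. In an orthonormal eigenbasis of $T$, with eigenvalues $w_k>0$, the weighted AM--GM inequality gives
\[
-\gamma'=\sum_{k,l}Y_{kl}^2\int_0^1w_k^\theta w_l^{1-\theta}\,d\theta\le\sum_{k,l}Y_{kl}^2\,\frac{w_k+w_l}{2}=\tr(Y^2T)\le\gamma .
\]
Thus $\gamma(t)\ge e^{-t}\gamma(0)\ge0$, and integration over $[0,1]$ yields
\begin{equation}\label{eq:trace}
\tr e^{-S-Y}\le\tr e^{-S}-\tfrac12\tr(Ye^{-S}).
\end{equation}
Now let $R=B^2n$ and $Y_j=R^{-1}(\phi_k(x_j)\cdot\phi_l(x_j))_{k,l\le n}$. These matrices are independent and positive semidefinite, with trace at most $1$ and mean $I/R$. Adding them one at a time in \eqref{eq:trace}, we find
\[
\E\tr e^{-mA_{m,n}/R}=\E\tr e^{-Y_1-\dots-Y_m}\le n\Big(1-\frac1{2R}\Big)^m\le ne^{-m/(2R)}.
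\]
If $A_{m,n}$ has an eigenvalue below $\frac14$, this trace exceeds $e^{-m/(4R)}$. The claim follows from Markov's inequality.
\end{proof}

\section{Proofs of Section \ref{sec:3}}

\subsection{Proof of Theorem \ref{thm:main} (Universal approximation)}\label{app:main}

\begin{proof}
\emph{Step 1: least squares from averages.} Fix $M$ and $p$, and define
\[
f(x,v)=\Big(\big(\phi_k(x)\cdot\phi_l(x)\big)_{k,l\le M},\ \big(\phi_k(x)\cdot(v-\bar u(x))\big)_{k\le M}\Big),
\]
so that $\bar f_m=\big(A_{m,M},(\langle u-\bar u,\phi_k\rangle_m)_{k\le M}\big)$. Given $(A,b)\in\R^{M\times M}\times\R^M$, let $n\in\{0,\dots,M\}$ be the largest index for which the leading $n\times n$ block $A_{[n]}$ is symmetric and $A_{[n]}\succeq\frac14I$. The condition is empty for $n=0$. Set
\[
\cD(A,b)=\bar u+\sum_{k\le n}\big(A_{[n]}^{-1}(b_1,\dots,b_n)^\top\big)_k\,\phi_k .
\]
The map $\cD$ is Borel and does not involve $m$. For $m\le M$ let $\hat u=\cD(\bar f_m)$. The corresponding index $n=n(m,M)$ depends on the sensors but not on $u$.

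By construction $u-\hat u=r_n-w$, where $w\in\operatorname{span}(\phi_1,\dots,\phi_n)$ satisfies $\langle w,\phi_k\rangle_m=\langle r_n,\phi_k\rangle_m$ for $k\le n$. Hence $\norm{w}_m^2=\langle r_n,w\rangle_m$, and the choice of $n$ and the Cauchy--Schwarz inequality give $\norm{w}^2\le4\norm{w}_m^2\le4\norm{r_n}_m^2$. As $r_n$ and $w$ are orthogonal in $L^2(D)$, \eqref{eq:tail} shows that, with probability $1$,
\begin{equation}\label{eq:ls}
\int\norm{u-\hat u}^2d\mu\le\int\big(\norm{r_n}^2+4\norm{r_n}_m^2\big)\,d\mu\le(1+4B^2)\Lambda_n .
\end{equation}

\emph{Step 2: applying the operator.} The fit $\hat u$ need not lie in $\cX$. Define $\delta$ by $\delta^\alpha=p^{-s/d}$, fix a dense sequence in $\cX$, and let $\pi(v)$ be its first member at distance less than $\dist(v,\cX)+\delta$ from $v$. Then $\pi$ is Borel and $\norm{u-\pi(v)}\le2\norm{u-v}+\delta$ for $u\in\cX$. Put $h=P_p\circ\cG\circ\pi\circ\cD$. By \eqref{eq:fourier} and \eqref{eq:holder},
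\[
\norm{\cG(u)-h(\bar f_m)}_{L^2(U)}\le c\,p^{-s/d}\norm{\cG(u)}_{H^s(U)}+2^\alpha L\norm{u-\hat u}^\alpha+Lp^{-s/d}.
\]
The function $\norm{\cG(u)}_{H^s(U)}$ is square-integrable, by \eqref{eq:holder} and the second moment of $\mu$. Jensen's inequality and \eqref{eq:ls} therefore give, with probability $1$,
\begin{equation}\label{eq:ideal}
\norm{\cG-h(\bar f_m)}_{L^2(\mu)}\le K\big(\Lambda_{n(m,M)}^{\alpha/2}+p^{-s/d}\big),
\end{equation}
where $K$ depends only on $\cG$ and $\mu$.

\emph{Step 3: the network.} We have $\norm{f(z_1)}_*<\infty$ by \eqref{eq:cov}, and $\norm{h(\bar f_m)}_*<\infty$ by \eqref{eq:ideal}, since $\Lambda_n\le\Lambda_0<\infty$. Lemma \ref{lem:emulation} thus provides a VIDON $\cN_{M,p}$ for which
\[
Z_{M,p}:=p^{2s/d}\sum_{m\le M}\norm{h(\bar f_m)-\cN_{M,p}\circ\cE_m}_{L^2(\mu)}^2
\quad\text{satisfies}\quad\E Z_{M,p}\le2^{-M-p}.
\]
Let $Z_M=\sum_pZ_{M,p}$, so that $\E Z_M\le2^{-M}$. With probability $1$, for all $p$ and all $m\le M$,
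\begin{equation}\label{eq:final}
\norm{\cG-\cN_{M,p}\circ\cE_m}_{L^2(\mu)}\le K\Lambda_{n(m,M)}^{\alpha/2}+\big(K+\sqrt{Z_M}\big)p^{-s/d}.
\end{equation}

\emph{Step 4: conclusion.} Let $k_1=0$ and $k_m=\lfloor m/(C\log m)\rfloor\le m$ for $m\ge2$, so that the sum in \eqref{eq:main} is $\Lambda_{k_m}$. Call an index $i$ \emph{bad} if $A_{i,k_i}\not\succeq\frac14I$ or $Z_i>1$. Since $C=12B^2$, Lemma \ref{lem:gram} bounds the probability of the first event by $k_i\,i^{-3}\le i^{-2}$ (the event is empty if $k_i=0$). The second has probability at most $2^{-i}$. Let $m_0$ be the least positive integer exceeding all bad indices. Then
\[
\Prob(m_0>k)\le\sum_{i\ge k}\big(i^{-2}+2^{-i}\big)\le\frac2{k-1},\qquad k\ge2,
\]
and in particular $m_0$ is almost surely finite. For $m_0\le m\le M$ we have $n(m,M)\ge k_m$ and $Z_M\le1$, so \eqref{eq:final} gives \eqref{eq:main} with the constant $K+1$. This proves (a).

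For the finitely many $m<m_0$, the error \eqref{eq:final} is at most $K\Lambda_0^{\alpha/2}+K+(\sum_iZ_i)^{1/2}$, which is almost surely finite. The right-hand side of \eqref{eq:main} is at least $p^{-s/d}$. It is also at least $\min_{m<m_0}\Lambda_{k_m}^{\alpha/2}$, which is positive if infinitely many $\lambda_j$ are nonzero. Taking the ratio proves (b).
\end{proof}

\begin{remark}
Since $\cN_{M,p}$ does not depend on the sensors, it can also be used when they are drawn afresh for each input. The error is then measured by $\norm{\cdot}_*$, and \eqref{eq:final} and Lemma \ref{lem:gram} give, for every $m\le M$,
\[
\norm{\cG-\cN_{M,p}\circ\cE_m}_*\le K\Lambda_{k_m}^{\alpha/2}+K\Lambda_0^{\alpha/2}m^{-1}+(K+1)p^{-s/d}.
\]
Some term beyond those in \eqref{eq:main} is needed here, because in Proposition \ref{prop:lower} this error is at least $2^{-m/2}$, even for a covariance operator of rank one.
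\end{remark}

\subsection{Proof of Proposition \ref{prop:lower} (Dependence on the sensors)}\label{app:lower}

\begin{proof}
Let $\phi_k(x)=2\sin(2\pi kx)$ on $[0,\frac12]$ and $\phi_k=0$ on $(\frac12,1]$. Together with their translates by $\frac12$, these functions form an orthonormal basis of $L^2(0,1)$ bounded by $2$. Let $\mu$ be the law of the uniformly convergent series $u=\sum_k\sqrt{\lambda_k}\,\sigma_k\phi_k$, where the $\sigma_k$ are independent uniform signs. Let $\cG(u)$ be the constant function with value $\langle u,\phi_1\rangle$, which equals $\sigma_1$. With probability $2^{-m}$, all of $x_1,\dots,x_m$ lie in $(\frac12,1]$. On this event every observed value is zero, so $\cN(\cE_m(u))$ is a function $w$ that does not depend on $u$. Hence
\[
\norm{\cG-\cN\circ\cE_m}_{L^2(\mu)}^2=\tfrac12\norm{1-w}_{L^2(U)}^2+\tfrac12\norm{1+w}_{L^2(U)}^2=1+\norm{w}_{L^2(U)}^2\ge1.\qedhere
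\]
\end{proof}

\end{document}
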